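# The Second Eigenvalue of Corrected Directed Propagation: Regular Digraphs of Every Degree and Random Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the second eigenvalue of a matrix with constant row sums whose columns are in uniformly random order. Let $\sigma$ be its normalized Frobenius norm after the rank-one degree component is removed. Under two nondegeneracy conditions, with no sparsity or independence assumption, we find the asymptotic law of the second eigenvalue modulus above $\sigma$. It follows that the uniform $d$-regular digraph satisfies $|\lambda_2|\le(1+o(1))\sqrt{d(1-d/n)}$ for every $1\le d\le n-1$, with equality when $\min(d,n-d)\to\infty$. We also prove $\sqrt n|\lambda_2|\to1$ for a uniform doubly stochastic matrix, and obtain the sharp bound for row-normalized i.i.d. weights of finite variance. For heavy-tailed weights, we confine the limiting spectrum to a disc of radius less than one.

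## 1 Introduction

Repeated propagation on a directed graph forgets its input at a rate set by the second eigenvalue modulus. For the basic random models, the circular law locates most eigenvalues, but it allows $o(n)$ outliers, and one outlier changes the rate. Singular values do not resolve the question, since they typically lose a factor of two. Degree constraints and normalization also make the entries dependent.

For a matrix $Q$ with constant row sums, we work with
$$\widehat Q=Q-\tfrac1n\mathbf 1(\mathbf 1^\top Q),$$
which removes the rank-one term built from the in-degrees. A similar correction appears in Chen, Li, Qin and Hou (2026), who study node classification on undirected graphs. They first subtract the degree-stationary component. They then expand powers of the residual into walks, on which the effects of normalization appear as lower-order decorations.

Our expansion into closed directed walks has a similar form. The correction turns out to have a second use: it makes the coefficients of the characteristic polynomial exactly orthogonal. The contributions are the following.

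- **Regular digraphs.** We prove the directed analogue of Alon's second eigenvalue bound for all degrees.
- **A general outlier law.** Above $\sigma$, the second eigenvalue is determined by a Poisson number of short cycles. This gives a necessary and sufficient condition for the absence of outliers.
- **Entrywise bounds at every depth.** Without outliers, a given coordinate of the $k$-th residual power is $O(n^{-1/2}((1+\varepsilon)\sigma)^k)$ for all $k$ at once.
- **Stochastic matrices.** We treat the Birkhoff polytope and row-normalized weights with light or heavy tails.

## 2 Related Work

**Regular digraphs.** Coste (2021) proved the sharp upper bound for fixed degree. Coste, Lambert and Zhu (2024) treated sums of a fixed or slowly growing number of permutation matrices. Tikhomirov and Youssef (2019) obtained the order $\sqrt d$ for polynomially large $d$. The circular law is due to Cook (2019) and Litvak et al. (2021). Recent papers supply lower bounds and bulk limits in sparse models (Bordenave and Zhu, 2026; Coste and Zhu, 2026; He and Huang, 2026). To our knowledge, the sharp upper bound was open for polynomial and linear degrees.

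**Stochastic matrices.** Chafaï (2010) predicted the second eigenvalue for exponential weights. Bordenave, Caputo and Chafaï (2012) determined it within a factor of two for general weights. Nguyen (2014) proved the circular law for uniform doubly stochastic matrices. For heavy-tailed weights, Bordenave, Caputo, Chafaï and Piras (2017) constructed the limiting spectral measure and conjectured that its support is a disc strictly inside the unit disc.

**Characteristic polynomials.** Excluding outliers through tightness of $\det(I-zY)$ and traces of fixed order is the method of Bordenave, Chafaï and García-Zelada (2022). Poisson cycle factors appear in Coste (2023), and Mohanty and Rajaraman (2025) bound outliers by Jensen's formula. Hall, Puder and Sawin (2018) used irreducibility of exterior powers to study expected characteristic polynomials. The Haar-unitary version of our second-moment identity appears in Fyodorov and Khoruzhenko (2007).

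**Permuted kernels and the closest prior work.** Bordenave, Qiu and Zhang (2020) study a fixed bistochastic matrix multiplied by a random permutation. Under sparsity and regularity assumptions, they bound the second eigenvalue essentially by the normalized Frobenius norm. We remove sparsity and bistochasticity, and find the law of the second eigenvalue when that bound fails. From Chen et al. (2026) we borrow the terms "atom" and "decoration" and the form of the entrywise bound (2), but none of their lemmas is assumed.

## 3 Preliminaries

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Set
$$N=n-1,\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad |X|_2=\|X\|_F/\sqrt N .$$
A matrix $X$ is *corrected* if $X=\Pi X\Pi$, that is, if all its row and column sums vanish.

Let $Q$ be real with $Q\mathbf 1=\theta\mathbf 1$. Then $\widehat Q=\Pi Q=\Pi Q\Pi$ is corrected. The *nontrivial eigenvalues* of $Q$ are those left after removing one copy of $\theta$. They are the eigenvalues of $\widehat Q$ on $\mathbf 1^\perp$. Let $\lambda(Q)$ be their largest modulus, which is $|\lambda_2|$ for nonnegative $Q$. Put $\sigma=|\widehat Q|_2$, assumed positive.

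Throughout, $\pi$ is a uniform permutation of $[n]$ and $M$ is its matrix, so that $(QM)_{ij}=Q_{i\pi(j)}$. The correction of $QM$ is $\widehat QM$.

## 4 Main Results

**Definition 4.1.** The random $d$-regular digraph has adjacency matrix $A$ uniform among $n\times n$ zero-one matrices with all row and column sums equal to $d$. Loops are allowed.

**Theorem 4.2 (Fixed degree; Coste, 2021).** For fixed $d\ge2$ and $\varepsilon>0$, $\mathbb P(\lambda(A)\le\sqrt d+\varepsilon)\to1$.

Our first result has no restriction on the degree.

**Theorem 4.3 (Every degree).** For any $1\le d=d(n)\le n-1$ and any $\varepsilon>0$,
$$\mathbb P\Big(\lambda(A)\le(1+\varepsilon)\sqrt{d(1-d/n)}\Big)\to1 .$$
If $\min(d,n-d)\to\infty$, then $\lambda(A)/\sqrt{d(1-d/n)}\to1$ in probability.

Behind it are two theorems about a deterministic $Q$ with constant row sums. The first holds for every $n\ge2$.

**Theorem 4.4 (Number of outliers).** Let $\mathcal N(r)$ count the nontrivial eigenvalues of $QM$ of modulus at least $r$. Let $t>1$ and $m\ge1$.

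(a) $\mathbb P(\mathcal N(t\sigma)\ge m)\le\dfrac1{(t-1)(t^m-1)}$.

(b) For $1\le s\le2$ and $\sigma_s=(N^{-1}\sum_{i,j}|Q_{ij}|^s)^{1/s}$, we have $\mathbb P(\mathcal N(t\sigma_s)\ge m)\le t^{-m/2}(1-t^{-1/2})^{-2}$.

**Definition 4.5.** Let $\tau_X(K)$ be $1/n$ times the sum of those squared row norms and squared column norms of $X$ that exceed $K$. A sequence $Q=Q_n$ is *admissible* if $X=\widehat Q/\sigma$ satisfies
$$\|X\|=o(\sqrt n),\qquad \lim_{K\to\infty}\limsup_{n\to\infty}\tau_X(K)=0 .$$
For $t>1$, define
$$\Theta_X(t)=\sum_{\ell\ge1}\frac{\#\{(i_1,j_1,\dots,i_\ell,j_\ell):|X_{i_1j_1}\cdots X_{i_\ell j_\ell}|>t^\ell\}}{\ell\, n^\ell}.$$
If $|X|_2\le1$, the $\ell$-th term is at most $t^{-2\ell}/\ell$.

**Theorem 4.6 (Law of the second eigenvalue).** Let $Q$ be admissible. For fixed $t>1$ and $0<\varepsilon<t-1$,
$$e^{-\Theta_X(t-\varepsilon)}-o(1)\le\mathbb P\big(\lambda(QM)\le t\sigma\big)\le e^{-\Theta_X(t+\varepsilon)}+o(1).\tag{1}$$
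The following are equivalent:

(i) $\mathbb P(\lambda(QM)\le t\sigma)\to1$ for every $t>1$.

(ii) For every $t>1$, only $o(n)$ entries of $X$ exceed $t$ in modulus.

Suppose they hold, and fix $t>1$ and $\eta>0$. There is a constant $C$ such that, for large $n$ and any given vertex $u$ and vector $x$, with probability at least $1-\eta$,
$$|e_u^\top(\widehat QM)^kx|\le \frac{C\,\|X^\top e_u\|\,\|x\|}{\sqrt n}\,(t\sigma)^k\qquad\text{for all }k\ge1.\tag{2}$$

**Remark 4.7.** Inequality (2) has the form of the Krylov estimate of Chen et al. (2026). It has no depth restriction, but it concerns one vertex at a time.

**Proof roadmap and key technical estimate.** Put $Y=XM$. The exterior powers of $\mathbf 1^\perp$ are irreducible representations of the symmetric group. This bounds $\det(I-zY)$ in $L^2$ for $|z|<1$ and makes it stable under small Frobenius perturbations. We may therefore delete rows and columns of large norm.

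For a simple directed cycle $\gamma$ on $[n]$, loops included, let $w(\gamma)$ be the product of the entries of $Y$ along $\gamma$. After the deletion, we show that for fixed $k$,
$$\operatorname{tr}Y^k=\sum_{\ell\mid k}\ell\sum_{|\gamma|=\ell}w(\gamma)^{k/\ell}+o(1)\quad\text{in }L^2.\tag{Key}$$
Dependence between entries decorates each walk with extra identifications of indices. The correction cancels every term in which an index occurs only once, and each identification then costs $n^{-1/2}$. By (Key), the determinant is close to $\prod_\gamma(1-w(\gamma)z^{|\gamma|})$ over short cycles, whose zeros are explicit.

The second group of applications concerns Markov kernels.

**Definition 4.8.** Let $U$ be uniform on the polytope of $n\times n$ doubly stochastic matrices. For i.i.d. nonnegative weights $x_{ij}$ with a fixed law, let $P_{ij}=x_{ij}/\sum_kx_{ik}$, with any zero row replaced by the uniform row. When the variance is finite and positive, let $\kappa$ be the standard deviation divided by the mean.

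**Theorem 4.9 (Bordenave, Caputo and Chafaï, 2012).** If the weights have a bounded density and a finite fourth moment, then almost surely all limit points of $\sqrt n\,\lambda(P)$ lie in $[\kappa,2\kappa]$.

**Theorem 4.10 (Stochastic matrices).**

(a) $\sqrt n\,\lambda(U)\to1$ in probability.

(b) If the weights have finite positive variance, then $\sqrt n\,\lambda(P)\le\kappa+o_{\mathbb P}(1)$. If they also have a bounded density, then $\sqrt n\,\lambda(P)\to\kappa$ in probability.

(c) Suppose the weights are positive, with a regularly varying tail of index $-\alpha$, where $0<\alpha<1$. Set
$$\nu_\alpha(dx)=\frac{x^{-1-\alpha}(1-x)^{\alpha-1}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,dx\ \text{ on }(0,1),\qquad r_\alpha=\min_{1\le s\le2}\Big(\frac{\Gamma(s-\alpha)}{\Gamma(s)\Gamma(1-\alpha)}\Big)^{1/s}.$$
For every $t>r_\alpha$, only $O_{\mathbb P}(1)$ eigenvalues of $P$ have modulus above $t$. For every $t>\sqrt{1-\alpha}$,
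$$\mathbb P(\lambda(P)\le t)\to\exp\Big(-\sum_{\ell\ge1}\frac1\ell\,\nu_\alpha^{\otimes\ell}\{x_1\cdots x_\ell>t^\ell\}\Big).$$

Taking $s=2$ gives $r_\alpha\le\sqrt{1-\alpha}<1$. This proves the strict containment conjectured by Bordenave et al. (2017). The proofs are in Appendices B and C.

## 5 Examples

We ran no simulations. Three explicit examples illustrate Theorem 4.6.

**Walks on groups.** Let $Q_{gh}=\mu(g^{-1}h)$ for a probability measure $\mu$ on a group of order $n$, and suppose $n\|\mu-\mathbf 1/n\|^2\to\infty$. All rows and columns of $X$ have norm below one, and $\|\widehat Q\|\le1$. Hence $\lambda(QM)\le(1+o_{\mathbb P}(1))\|\mu-\mathbf 1/n\|$.

**A check of the outlier law.** Let $Q$ be the direct sum of $I_m$ and the uniform kernel on $n-m$ points, with $m/n\to a\in(0,1)$. Then $\sigma^2\to a$, and $\Theta_X(t)\to\sum_\ell a^\ell/\ell$ for $1<t<a^{-1/2}$. So (1) gives the limit $1-a$. This matches the probability, exactly $1-m/n$, that no cycle of $\pi$ lies inside the first block.

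**The operator norm condition is needed.** Let $X=\sqrt N\,vv^\top$, where $v\perp\mathbf 1$ has entries $\pm n^{-1/2}$. The entries of $X$ tend to zero, and its rows and columns are bounded. Yet the eigenvalue $\sqrt N\,v^\top Mv$ is asymptotically standard normal.

## 6 Discussion and Limitations

The general theorems use only invariance under column permutations. This is why one argument handles hard degree constraints, uniform measure on a polytope, and random normalization.

The method has four limitations.

- It does not cover digraphs of growing degree conditioned to have no loops, since that conditioning breaks the invariance.
- Theorem 4.6 has no rate of convergence.
- The matching lower bounds come from published circular laws.
- In the heavy-tailed case we do not prove that the limiting support is a full disc, or that its radius equals $r_\alpha$.

## 7 Conclusion and Future Work

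For an admissible permuted kernel, the second eigenvalue exceeds the Frobenius radius of the corrected operator only because of short heavy cycles. This settles the first-order asymptotics for regular digraphs of growing degree and for uniform doubly stochastic matrices. Edge fluctuations in these models, and the sharpness of $r_\alpha$, are natural next questions.

## Appendix A. Mathematical Tools

Let $V=\mathbf 1^\perp\subset\mathbb C^n$.

**Theorem A.1 (Fulton and Harris, 1991, §§3.2 and 4.1).** The representations $\Lambda^kV$ of $S_n$, $0\le k\le N$, are irreducible and pairwise inequivalent. By Schur orthogonality, for operators $T_k$ on $\Lambda^kV$, the variables $\operatorname{tr}(T_k\Lambda^kM)$ are therefore orthogonal, with second absolute moments $\|T_k\|_F^2/\binom Nk$.

**Theorem A.2 (Maclaurin).** For $y_1,\dots,y_m\ge0$, the elementary symmetric polynomials satisfy $\mathsf e_k(y)\le\binom mk(\sum_i y_i/m)^k$.

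Let $\mathcal H$ be the space of holomorphic functions on the unit disc with $f(0)=1$, under locally uniform convergence. Let $\varrho(f)$ be the largest value of $1/|z|$ over zeros of $f$ in the disc, or $1$ if there are none.

**Theorem A.3 (Complex analysis).**

1. (Montel.) A family of random elements of $\mathcal H$ is tight if $\sup_{|z|\le r}|f|$ is tight for each $r<1$.
2. (Hurwitz.) The function $\varrho$ is continuous on $\mathcal H$.
3. (Jensen.) If $f(z)=\prod_j(1-\lambda_jz)$ and $p\ge1$, then $\prod_j\max(1,r|\lambda_j|)^p$ is at most the mean of $|f|^p$ on $|z|=r$.
4. (Three lines.) Let $F(\zeta)$ be a random variable on a finite probability space, bounded and holomorphic in $0\le\operatorname{Re}\zeta\le1$. If $\|F(iy)\|_{L^1}\le C$ and $\|F(1+iy)\|_{L^2}\le C$ for all real $y$, then $\|F(2-2/s)\|_{L^s}\le C$ for $1\le s\le2$.

**Theorem A.4 (Known facts about the ensembles).**

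1. If $\sqrt n\le d\le n/2$, then $\|\widehat A\|\le C\sqrt d$ with probability tending to one (Tikhomirov and Youssef, 2019).
2. The empirical spectral measures of the following matrices converge in probability to the uniform law on the unit disc:
   - $A/\sqrt{d(1-d/n)}$, when $d\to\infty$ and $d\le n/2$ (Cook, 2019; Litvak et al., 2021);
   - $\sqrt n\,\widehat U$ (Nguyen, 2014);
   - $\sqrt nP/\kappa$, for weights with bounded density and finite variance (Bordenave, Caputo and Chafaï, 2012).
3. The upper left $2\times2$ block of $nU$ converges in law to four independent standard exponentials (Chatterjee, Diaconis and Sly, 2010).
4. In the setting of Theorem 4.10(c), the ranked first row of $P$ converges in law to the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$, whose points have mean measure $\nu_\alpha$ (Pitman and Yor, 1997; Bordenave, Caputo and Chafaï, 2011).

## Appendix B. Additional Preliminaries and Lemmas

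For corrected $X$, write
$$f_X(z)=\det(I-zXM)=\sum_{k=0}^N(-z)^kc_k(X),\qquad c_k(X)=\operatorname{tr}(\Lambda^kX\,\Lambda^kM).$$
The trace may be taken on $\Lambda^kV$ or on $\Lambda^k\mathbb C^n$. Note that $\varrho(f_X)=\max(1,\lambda(XM))$.

**Lemma B.1.** Let $X,Z$ be corrected complex matrices with $|X|_2\le1$. The variables $c_k(X)$ are orthogonal, and
$$\mathbb E|c_k(X)|^2\le1,\qquad \mathbb E\Big|\tfrac{d}{d\epsilon}c_k(X+\epsilon Z)\big|_{\epsilon=0}\Big|^2\le k^3|Z|_2^2 .$$
The family of all such $f_X$, over all $n$, is tight in $\mathcal H$.

*Proof.* Let $a_1,\dots,a_N$ be the singular values of $X$ on $V$. By Theorem A.2,
$$\|\Lambda^kX\|_F^2=\mathsf e_k(a_1^2,\dots,a_N^2)\le\tbinom Nk .$$
Theorem A.1 gives orthogonality and the first bound. Hence $\mathbb E\sup_{|z|\le r}|f_X|\le(1-r)^{-1}$, which gives tightness.

Let $T$ be the derivative of $\Lambda^k(X+\epsilon Z)$ at zero. To compute $\|T\|_F$, use singular bases of $V$, in which $X$ is diagonal. Write $a_J=\prod_{j\in J}a_j$. The $(I,I)$ entry of $T$ is $\sum_{i\in I}Z_{ii}a_{I\setminus i}$. For distinct $i,j\notin J$, the $(J\cup i,J\cup j)$ entry is $\pm Z_{ij}a_J$. All other entries vanish. By Cauchy–Schwarz,
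$$\|T\|_F^2\le k\|Z\|_F^2\,\mathsf e_{k-1}(a_1^2,\dots,a_N^2)\le kN|Z|_2^2\tbinom N{k-1}.$$
Apply Theorem A.1 and $\binom N{k-1}/\binom Nk=k/(N-k+1)\le k^2/N$. ∎

**Lemma B.2.** If $W$ is real, $1\le s\le2$ and $\sum_{i,j}|W_{ij}|^s\le N$, then $\|c_k(\Pi W\Pi)\|_{L^s}\le k+1$.

*Proof.* We first prove the cases $s=2$ and $s=1$ for complex $W$. The case $s=2$ follows from Lemma B.1.

For $s=1$, note that $M$ commutes with $\Pi$, so $c_k(\Pi W\Pi)=\operatorname{tr}(\Lambda^kW\,\Lambda^k(M\Pi))$ on $\Lambda^k\mathbb C^n$. The matrix $\Lambda^k\Pi$ has diagonal entries $1-k/n$, entries $\pm1/n$ where $|I\cap J|=k-1$, and zeros elsewhere. Each column therefore has absolute sum at most $k+1$. Since $\pi^{-1}(J)$ is a uniform $k$-set, every entry of $\Lambda^k(M\Pi)$ has expected modulus at most $(k+1)/\binom nk$. Also, by Theorem A.2,
$$\sum_{|I|=|J|=k}|\det W_{I,J}|\le\sum_{|I|=k}\prod_{i\in I}\sum_j|W_{ij}|\le\tbinom nk .$$
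This proves the case $s=1$.

For general $s$, let $W_\zeta$ have entries $\operatorname{sgn}(W_{ij})|W_{ij}|^{s(1-\zeta/2)}$, and apply Theorem A.3(4) to $c_k(\Pi W_\zeta\Pi)$. ∎

**Lemma B.3 (Stability).** Let $|X|_2,|X'|_2\le1$ and $\delta=|X-X'|_2$.

(a) For each $\eta>0$ there is $\delta_0>0$, independent of $n$, such that $\mathbb P(|\varrho(f_X)-\varrho(f_{X'})|>\eta)\le\eta$ whenever $X,X'$ are corrected and $\delta\le\delta_0$.

(b) For $t>1$ and $\varepsilon>0$, $\ \Theta_X(t+\varepsilon)\le\Theta_{X'}(t)+\delta^2\varepsilon^{-2}(1-t^{-2})^{-1}$.

*Proof.* (a) Integrating Lemma B.1 along the segment from $X$ to $X'$ gives $\|c_k(X)-c_k(X')\|_{L^2}\le k^{3/2}\delta$. Along any sequence with $\delta\to0$, the pairs $(f_X,f_{X'})$ are tight, and every limit in law has equal components. The claim follows from continuity of $\varrho$.

(b) We have $\|X^{\otimes\ell}-X'^{\otimes\ell}\|_F\le\ell n^{\ell/2}\delta$ and $(t+\varepsilon)^\ell-t^\ell\ge\ell t^{\ell-1}\varepsilon$. So at most $n^\ell\delta^2\varepsilon^{-2}t^{2-2\ell}$ tuples are counted for $X$ at $t+\varepsilon$ but not for $X'$ at $t$. Sum over $\ell$. ∎

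**In Lemmas B.4–B.7**, $X=X_n$ is real and corrected, $|X|_2\le1$, and $\|X\|=o(\sqrt n)$. All its rows and columns have norm at most a fixed $K\ge1$. We put $Y=XM$.

A *diagram* $D$ is a bipartite multigraph on row vertices and column vertices, with no isolated vertex. Each edge carries one *atom*, namely an entry of $X$. Define
$$\hom(D)=\sum_{\phi,\psi}\ \prod_{(a,b)\in E(D)}X_{\phi(a)\psi(b)},$$
where $\phi$ and $\psi$ map the row and column vertices to $[n]$. Let $\operatorname{inj}(D)$ be the same sum over injective $\phi$ and $\psi$.

**Lemma B.4 (Diagram bound).** A fixed diagram with $v$ vertices has $\hom(D)=O(n^{v/2})$. Moreover, $\hom(D)=o(n^{v/2})$ unless every component consists of two vertices joined by at least two edges.

*Proof.* The sum factors over components, so assume $D$ is connected. If a vertex has degree one, summing over its label gives zero, because $X$ is corrected. Assume all degrees are at least two.

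Remove cycles from $D$ until a forest remains, and then remove maximal paths one at a time. The cycles are even, and each vertex ends at most one path. Colour every cycle and path alternately with two colours. Each vertex then meets both colours.

Let $\omega_i$ be the number of components in colour $i$, so $\omega_i\le v/2$. The sum over all labels of the product of squared atoms of colour $i$ is $O(n^{\omega_i})$. To see this, bound the squared atoms outside a spanning forest by $K^2$, and sum out the leaves of the forest one at a time. By Cauchy–Schwarz,
$$\hom(D)=O\big(n^{(\omega_1+\omega_2)/2}\big).$$
This proves the first claim. It also proves the second unless $\omega_1=\omega_2=v/2$.

In that case each colour is a perfect matching, possibly with multiple edges. If $v>2$, then $D$ is an alternating cycle with multiplicities. If an edge is multiple, recolouring one copy lowers $\omega_1+\omega_2$ by one. Otherwise
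$$\hom(D)=\operatorname{tr}\big((XX^\top)^{v/2}\big)\le\|X\|^2\|X\|_F^{v-2}=o(n^{v/2}).\qquad∎$$

**Lemma B.5 (Decorated-walk expansion).** For fixed $k$, (Key) holds. With $S_k=\sum_{|\gamma|=k}w(\gamma)$, both $\mathbb ES_k^2$ and $\mathbb E\sum_{|\gamma|=k}w(\gamma)^2$ are at most $1/k+o(1)$.

*Proof.* Let $H$ be a directed multigraph on $h$ vertices, all of positive in-degree and out-degree. Put
$$T_H=\sum_{\phi\text{ injective}}\ \prod_{(a,b)\in E(H)}Y_{\phi(a)\phi(b)} .$$
Split each vertex into a row copy carrying its outgoing edges and a column copy carrying its incoming edges. This gives a diagram $D_H$ with $2h$ vertices. Since $\pi\circ\phi$ is a uniform injection, $\mathbb ET_H=\operatorname{inj}(D_H)/(n)_h$, where $(n)_h$ is the falling factorial.

By Möbius inversion on set partitions, $\operatorname{inj}(D_H)$ is $\hom(D_H)$ plus a fixed linear combination of decorated terms $\hom(D')$. Each $D'$ is obtained by identifying some vertices on the same side. If $j\ge1$ vertices are lost, Lemma B.4 gives $\hom(D')=O(n^{h-j/2})$. Therefore
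$$\mathbb ET_H=n^{-h}\hom(D_H)+O(n^{-1/2}).\tag{3}$$
By Lemma B.4, this is $o(1)$ if a vertex of $H$ has two distinct out-neighbours, or if an edge has multiplicity one. If $H$ is an $h$-cycle with every edge doubled, (3) equals $(\|X\|_F^2/n)^h+o(1)\le1+o(1)$. This gives the bound on $\mathbb E\sum w(\gamma)^2$.

Now group the closed walks in $\operatorname{tr}Y^k$ by which positions coincide. This writes the trace as a fixed finite sum of terms $T_H$. The patterns in which every vertex has a single out-neighbour are the $\ell$-cycles traversed $k/\ell$ times, one for each $\ell\mid k$. They give the main term of (Key).

For any pattern, $T_H^2=\sum T_{H'}$, where $H'$ ranges over the gluings of two copies of $H$ along partial bijections of their vertex sets. If a vertex of $H$ has two distinct out-neighbours, the same is true in every $H'$. Then $\mathbb ET_H^2=o(1)$, which proves (Key).

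If $H$ is a simple $k$-cycle, then $T_H=kS_k$. Only the $k$ rotations give gluings with no edge of multiplicity one. Hence $\mathbb ET_H^2\le k+o(1)$. ∎

Choose $L_n\to\infty$ so slowly that both expectations in Lemma B.5 are at most $2$ for all $k\le L_n$ and all large $n$. Set
$$g_X(z)=\prod_{|\gamma|\le L_n}\big(1-w(\gamma)z^{|\gamma|}\big).$$

**Lemma B.6.** $\varrho(f_X)-\varrho(g_X)\to0$ in probability.

*Proof.* For complex $u$, $|1-u|\le\exp(-\operatorname{Re}u+|u|^2/2)$. Hence
$$\log\sup_{|z|\le r}|g_X|\le\sum_{\ell\le L_n}\Big(r^\ell|S_\ell|+\tfrac12r^{2\ell}\sum_{|\gamma|=\ell}w(\gamma)^2\Big).$$
The right side has bounded expectation for each $r<1$. So the pairs $(f_X,g_X)$ are tight.

The coefficient of $z^k$ in $\log f_X$ is $-\operatorname{tr}Y^k/k$. For $k\le L_n$, the coefficient in $\log g_X$ is $-1/k$ times the main term of (Key). These coefficients are continuous on $\mathcal H$. Every limit in law $(f,g)$ therefore has $f=g$. Continuity of $\varrho$ finishes the proof. ∎

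**Lemma B.7.** For fixed $t>1$, $\ \mathbb P(\varrho(g_X)\le t)=e^{-\Theta_X(t)}+o(1)$.

*Proof.* Call $\gamma$ *heavy* if $|w(\gamma)|>t^{|\gamma|}$. The event says that no cycle of length at most $L_n$ is heavy.

Fix $L$, and let $\theta_\ell$ be the $\ell$-th term of $\Theta_X(t)$. Call an entry *large* if its modulus is at least $K^{-L}$. Heavy products of at most $L$ entries use only large entries, and each row and column contains $O(1)$ large entries. We compute the factorial moments of the number of heavy cycles of length at most $L$.

Consider ordered tuples of vertex-disjoint heavy cycles of lengths $\ell_1,\dots,\ell_m$, with total length $h$. Their expected number is
$$\frac{\#\{h\text{-tuples of positions in distinct rows and distinct columns, with all }m\text{ blocks heavy}\}}{\ell_1\cdots\ell_m\,(n)_h}.$$
Dropping distinctness changes the numerator by $O(n^{h-1})$. So the expectation is $\theta_{\ell_1}\cdots\theta_{\ell_m}+O(1/n)$.

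Suppose instead that two distinct cycles in the tuple share a vertex. In the union $H$, on $h$ vertices, some vertex has two distinct out-neighbours. Thus $D_H$ has at most $h-1$ components. It has $O(n^{h-1})$ labellings that use only large entries, so this pattern contributes $O(1/n)$.

The $m$-th factorial moment is therefore $(\sum_{\ell\le L}\theta_\ell)^m+o(1)$. These sums are bounded. The method of moments, applied along subsequences, shows that the probability of no such heavy cycle is $\exp(-\sum_{\ell\le L}\theta_\ell)+o(1)$.

Finally, both $\sum_{\ell>L}\theta_\ell$ and the expected number of heavy cycles with $L<|\gamma|\le L_n$ are at most $2\sum_{\ell>L}t^{-2\ell}$. Let $L\to\infty$. ∎

## Appendix C. Proofs of Main Theorems

### C.1 Proof of Theorem 4.4

Put $r=t^{-1/2}$. For (a), let $\lambda_j$ be the eigenvalues of $\widehat QM/\sigma$, and let $F=\prod_j\max(1,r|\lambda_j|)^2$. By Theorem A.3(3) and Lemma B.1,
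$$\mathbb EF\le\sum_{k\ge0}r^{2k}=\frac t{t-1}.$$
We always have $F\ge1$, and $F\ge t^m$ when $\mathcal N(t\sigma)\ge m$. Apply Markov's inequality to $F-1$.

For (b), use the eigenvalues of $\widehat QM/\sigma_s$ and the product without the square. By Lemma B.2 its expectation is at most $\sum_k(k+1)r^k=(1-r)^{-2}$. It is at least $t^{m/2}$ when $\mathcal N(t\sigma_s)\ge m$. ∎

### C.2 Proof of Theorem 4.6

**The law.** Obtain $X^\circ$ from $X$ by setting to zero all rows and columns of squared norm above $K$. Put $X'=\Pi X^\circ\Pi$. Then $X'$ is corrected, its rows and columns have norm at most $2\sqrt K$, and
$$|X'|_2\le1,\qquad\|X'\|\le\|X\|,\qquad\|X-X'\|_F^2\le n\,\tau_X(K).$$
So Lemmas B.6 and B.7 apply to $X'$. Fix $0<\eta<\varepsilon/3$. For $K$ large enough, Lemma B.3 gives
$$\begin{aligned}\mathbb P(\varrho(f_X)\le t)&\le\mathbb P(\varrho(f_{X'})\le t+\varepsilon/3)+\eta\\&\le e^{-\Theta_{X'}(t+2\varepsilon/3)}+\eta+o(1)\\&\le e^{-\Theta_X(t+\varepsilon)}+2\eta+o(1).\end{aligned}$$
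The lower bound follows in the same way with the shifts reversed. Since $\eta$ is arbitrary, (1) holds.

**The equivalence.** By (1), condition (i) says that $\Theta_X(t)\to0$ for every $t>1$. The term $\ell=1$ shows that this implies (ii). Conversely, under (ii),
$$\beta:=\frac1n\sum_{i,j}X_{ij}^2\,\mathbb 1\{|X_{ij}|>t\}\le K\cdot o(1)+\tau_X(K)$$
for every $K$, so $\beta\to0$. A product of $\ell$ entries exceeding $t^\ell$ in modulus has a factor exceeding $t$. Hence $\Theta_X(t)\le\beta\sum_\ell t^{-2\ell}\to0$.

**The entrywise bound.** The matrix $Z=(\Pi x)(e_u^\top X)$ is corrected, and $|Z|_2\le\|x\|\|X^\top e_u\|/\sqrt N$. With $Y=XM$, Jacobi's formula gives, for small $z$,
$$p(z):=\tfrac d{d\epsilon}f_{X+\epsilon Z}(z)\big|_{\epsilon=0}=-f_X(z)\sum_{k\ge1}z^k\,e_u^\top Y^kx .$$
By Lemma B.1, $\mathbb E\sup_{|z|\le1/t}|p|\le|Z|_2\sum_kk^{3/2}t^{-k}$. Under (i), every limit in law of $f_X$ has no zero in the disc. So $\min_{|z|\le1/t}|f_X|$ is bounded away from zero in probability. Cauchy's estimate for $p/f_X$ on $|z|=1/t$ gives (2). ∎

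### C.3 Passing to random matrices

**Lemma C.1.** Let $Q$ be random, with constant row sums and a law invariant under column permutations. Assume $\sigma>0$ with probability tending to one, and set $X=0$ otherwise. Suppose there are random matrices $W$ such that:

- $|X-W|_2\to0$ and $\|W\|/\sqrt n\to0$ in probability;
- the squared row and column norms of $W$ form a uniformly integrable family of random variables.

Then (1) holds for $\lambda(Q)$, with expectations around the exponentials. If also $X$ has $o_{\mathbb P}(n)$ entries of modulus above $1$, then $\lambda(Q)\le(1+o_{\mathbb P}(1))\sigma$.

*Proof.* Comparing rows and columns one at a time gives
$$\tau_X(4K)\le4\tau_W(K)+8\|X-W\|_F^2/n .$$
Also $\tau_X(K)=0$ for $K\ge n$. Given $\eta>0$, we can therefore choose $K_j$ with $\mathbb P(\tau_X(K_j)>1/j)\le\eta2^{-j}$ for all $n$. Choose $\delta_n\to0$ with $\mathbb P(\|X\|>\delta_n\sqrt n)\to0$.

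Let $\mathcal G_n$ be the set of matrices with $\sigma>0$, $\|X\|\le\delta_n\sqrt n$, and $\tau_X(K_j)\le1/j$ for all $j\ge1$. Then $\mathbb P(Q\in\mathcal G_n)\ge1-\eta-o(1)$. Every sequence drawn from these sets is admissible, so the errors in (1) are uniform over $\mathcal G_n$.

Now $Q$ has the law of $QM$ with $M$ independent, and permuting columns changes neither $\sigma$ nor $\Theta_X$. Condition on $Q$ and let $\eta\to0$. For the last claim, let $\delta_n$ decrease slowly enough, and also require in $\mathcal G_n$ that at most $\delta_nn$ entries exceed $1$ in modulus. ∎

**Lemma C.2.** Let $\xi=\xi_n$ be real $n\times n$ arrays whose laws are invariant under row permutations and under column permutations. Suppose $\xi_{11}^2$ is uniformly integrable, and the upper left $2\times2$ block converges in law to i.i.d. variables of mean zero and variance one. Put $W=\xi/\sqrt n$.

Then $|W|_2\to1$ and $\|W\|/\sqrt n\to0$ in probability. The squared row and column norms of $W$ are uniformly integrable, and $o_{\mathbb P}(n)$ entries of $W$ exceed $1/2$ in modulus.

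*Proof.* Clip the entries of $\xi$ to $[-K,K]$, subtract their limiting mean, and divide by $\sqrt n$. Call the result $W_K$. Then $\limsup_n\mathbb E|W-W_K|_2^2\to0$ as $K\to\infty$.

For fixed $K$, convergence of the $2\times2$ block gives $\operatorname{Var}(|W_K|_2^2)\to0$ and $n^{-2}\,\mathbb E\operatorname{tr}((W_KW_K^\top)^2)\to0$. The limit of $\mathbb E|W_K|_2^2$ tends to $1$ as $K\to\infty$. This proves the first two claims.

The squared row and column norms are averages of uniformly integrable variables. The expected number of entries above $1/2$ is $n^2\,\mathbb P(\xi_{11}^2>n/4)=o(n)$. ∎

### C.4 Proof of Theorem 4.3

Replacing $A$ by $\mathbf 1\mathbf 1^\top-A$ changes only the sign of $\widehat A$, so assume $d\le n/2$. We have
$$\sigma^2=\frac{d(n-d)}{n-1}\ge\frac d2 .$$
Every row and column of $X$ has norm $\sqrt{N/n}<1$. In particular, no entry exceeds $1$ in modulus.

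If $d\le\sqrt n$, then $\|X\|\le d/\sigma\le\sqrt2\,n^{1/4}$. Otherwise $\|X\|=O(1)$ with probability tending to one, by Theorem A.4(1). Lemma C.1 with $W=X$ gives the upper bound.

When $d\to\infty$, Theorem A.4(2) places a positive fraction of the eigenvalues outside radius $(1-\varepsilon)\sqrt{d(1-d/n)}$. This gives the lower bound. ∎

### C.5 Proof of Theorem 4.10

In (a) and (b), the lower bounds follow from Theorem A.4(2). For the upper bounds, it suffices to find $W$ as in Lemma C.2 with $|X-W|_2\to0$ in probability, and to identify $\sigma$. Indeed, $X$ then has at most $o_{\mathbb P}(n)+4\|X-W\|_F^2=o_{\mathbb P}(n)$ entries of modulus above $1$, so Lemma C.1 applies.

**Doubly stochastic matrices.** Let $\xi_{ij}=nU_{ij}-1$, so that $W=\sqrt n\,\widehat U$. The variable $nU_{11}$ is nonnegative with mean one. It is log-concave, being a marginal of the uniform measure on a convex body. Its fourth moment is therefore bounded by an absolute constant. With Theorem A.4(3), Lemma C.2 applies. Thus $\sqrt n\,\sigma=|W|_2\to1$ and $X=W/|W|_2$, which proves (a).

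**Finite variance.** Let $\mu=\mathbb Ex_{11}$, $\xi_{ij}=(x_{ij}-\mu)/(\kappa\mu)$ and $R_i=\sum_jx_{ij}$. Lower tails of sums of nonnegative i.i.d. variables are exponentially small, so $\min_iR_i\ge n\mu/2$ with probability tending to one. On that event,
$$\frac{\sqrt n}\kappa\,\widehat P=\Pi\,\operatorname{diag}(n\mu/R_i)\,W\,\Pi .$$
The law of large numbers and uniform integrability give
$$\mathbb E\Big[(n\mu/R_1-1)^2\,\|W^\top e_1\|^2\,\mathbb 1\{R_1\ge n\mu/2\}\Big]\to0 .$$
Also $\mathbb E\|W-\Pi W\Pi\|_F^2\le2$. Hence $|\sqrt n\,\widehat P/\kappa-W|_2\to0$ in probability. It follows that $\sqrt n\,\sigma\to\kappa$ and $|X-W|_2\to0$, which proves (b).

**Heavy tails.** The rows of $P$ are independent, and each has at most $1/\delta$ entries above $\delta$. By Theorem A.4(4), the measure $n^{-1}\sum_{i,j}\delta_{P_{ij}}$ restricted to $[\delta,1]$ converges weakly in probability to the restriction of $\nu_\alpha$.

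For $s>1$, the entries of a row below $\delta$ contribute at most $\delta^{s-1}$ to $\sum_jP_{ij}^s$. Therefore, in probability,
$$\sigma_s^s\to\int x^s\,d\nu_\alpha=\frac{\Gamma(s-\alpha)}{\Gamma(s)\Gamma(1-\alpha)}.$$
For $s=1$ this is immediate. Theorem 4.4(b), applied conditionally on $P$ at the minimizing $s$, proves the first assertion.

Let $b_j$ be the column sums of $P$. They have mean one and variance at most one. Hence
$$\|P-\widehat P\|_F^2=\frac1n\sum_jb_j^2=O_{\mathbb P}(1),\qquad\|P\|^2\le\max_jb_j=O_{\mathbb P}(\sqrt n).$$
In particular $\sigma^2\to1-\alpha$. The squared row norms of $P$ are at most $1$, and the squared column norms are at most $b_j$. So Lemma C.1 applies with $W=P/\sqrt{1-\alpha}$.

By Lemma B.3(b), we may replace $\Theta_X$ in (1) by $\Theta_{P/|P|_2}$, at the cost of enlarging $\varepsilon$ slightly. Fix $t>\sqrt{1-\alpha}$ and evaluate this function at $t/\sqrt{1-\alpha}$. The entries of $P$ are at most one, so its $\ell$-th term involves only entries bounded away from zero. That term converges in probability to
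$$\ell^{-1}\nu_\alpha^{\otimes\ell}\{x_1\cdots x_\ell>t^\ell\}.$$
The terms are dominated by $((1-\alpha)/t^2)^\ell$, so the sum converges as well. Its limit is continuous in $t$ because $\nu_\alpha$ has a density. Letting $\varepsilon\to0$ proves (c). ∎
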